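# From Gaussian posteriors to convex uncertainty sets: a dimension-free equivalence for robust control with a margin

Claude

*Autonomous unpublished manuscript*

***Abstract*— Kernel-based identification returns a Gaussian posterior on the impulse response, whereas worst-case control needs a set of plants. We compare the two descriptions for any Gaussian posterior on BIBO-stable plants and any linear time-invariant, finite-dimensional controller. Suppose that a scalar loop is stable and meets a mixed-sensitivity bound, with a margin of one posterior standard deviation, with probability $1-\varepsilon$. We prove that the controller then meets both requirements on a whole convex set of plants of probability at least $1-7\varepsilon$. The set depends on the controller. The constant does not depend on the kernel, the data, the controller or the dimension of the posterior. For $p$ outputs, a margin of $2\sqrt p$ standard deviations gives a ratio of at most 2 between the two risks. A converse holds after a slight shrinking of the posterior. In the scalar case, a frequency-domain test that is convex in the controller factors is therefore necessary as well as sufficient, up to the same margin and constant. The margin cannot be dropped, and convex sets cannot be replaced by ellipsoids centered at the estimate.**

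*Index Terms*— robust identification; kernel-based methods; Bayesian estimation; Gaussian processes; set-membership identification; probabilistic robust control

## I. INTRODUCTION

We study how the posterior delivered by kernel-based identification can be used to certify a feedback controller. Robust identification describes model errors either by probability laws, as in stochastic embedding [2], or by sets, as in set-membership identification [3]; see [4] for a comparison. De Nicolao and Pillonetto [1] gave the problem a Bayesian form by placing a Gaussian prior, the stable spline prior, on the impulse response. Once the hyper-parameters are fixed, the outcome is a Gaussian measure on an infinite-dimensional space of stable systems. They did not address what this measure can guarantee in closed loop.

There are two ways to proceed. One can ask that the loop work with high posterior probability, as in probabilistic robust control [5]. Alternatively, one can choose a convex set of high probability and ask that the loop work on all of it. The second route gives access to worst-case theory, in particular to the convex parametrization of robust controllers of Rantzer and Megretski [6]. It underlies methods based on confidence ellipsoids [7], on uncertainty sets built from Gaussian process models [8], [9], and on bounds for the probability that the gain of the error exceeds a threshold [10]. These methods give sufficient conditions, and worst-case design is often regarded as much more conservative than probabilistic design [5], [11]. If the failing plants formed a single convex set, a separating hyperplane would link the two routes, as in [12]. But neither the stabilized plants nor the destabilized ones form a convex set in general.

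In this paper we show that, for Gaussian posteriors, the two routes are equivalent up to a margin and a constant. Our main result is the inequality

$$
\varepsilon_{\rm sm}\le\kappa\,\varepsilon_\eta .
$$

Here $\varepsilon_\eta$ is the posterior probability that the plant lies within $\eta$ standard deviations of a failing plant. The number $\varepsilon_{\rm sm}$ is the least probability left outside a convex set that contains no failing plant. The constant $\kappa$ depends only on $\eta$ and on the number of outputs, and $\kappa<6.8$ for one output and $\eta=1$. We know of no earlier bound in this direction that is free of the dimension of the uncertainty.

The proof rests on a separation property of Gaussian measures, whose ingredients have precedents. Hinge majorants of chance constraints appear in [13], and the duality between convex functions and conditional expectations goes back to Strassen [14]. Talagrand [15] asked whether sums of a large Gaussian set contain large convex sets. The recent work [16] on that question uses convex order and log-concave pieces of a Gaussian measure, as we do. We use no result of [15], [16], and our convex set lies in the given set itself. The multiplier construction of Section V is that of [6]; see also [17].

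Section II states the problem and Section III proves the separation property. Section IV derives the equivalence, and Section V turns it into a frequency-domain criterion. Section VI contains examples showing which restrictions are needed, and Section VII concludes.

## II. PRELIMINARIES

### A. The posterior

Let $X$ be the space of real $p\times m$ impulse responses that are integrable on $[0,\infty)$. The unknown impulse response $f$ has a Gaussian law $\Pi$ on $X$, with mean $\hat f$. This covers the stable spline posterior with fixed hyper-parameters, since the prior is carried by $X$ [1, Proposition 8] and the measurements are linear with Gaussian noise. Nothing else is assumed about the kernel, the input or the data.

Let $\mathcal H$ be the reproducing kernel Hilbert space of the posterior covariance, that is, the Cameron–Martin space of $\Pi$. Let $\mathcal B$ be its closed unit ball. We write $\Phi$ for the standard normal distribution function and $|\cdot|$ for the Euclidean norm. The following facts will be used; see [18] for the first two and [19] for the third.

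- **(F1)** The ball $\mathcal B$ is compact in $X$, and the support of $\Pi$ is $\mathcal X=\hat f+\overline{\mathcal H}$. If $L:X\to\mathbb R^k$ is linear and continuous, then $Lf$ has covariance $L_{\mathcal H}L_{\mathcal H}^*$, where $L_{\mathcal H}$ is the restriction of $L$ to $\mathcal H$.
- **(F2)** (Gaussian isoperimetry.) If $A$ is compact and $\Pi(A)\ge\Phi(a)$, then $\Pi(A+t\mathcal B)\ge\Phi(a+t)$ for $t\ge0$.
- **(F3)** (Prékopa; Brascamp–Lieb.) Marginals and convolutions of log-concave densities are log-concave. A density $e^{-V}$, with $V$ smooth and $\nabla^2V\succeq I$, has covariance $\preceq I$.

By (F1), the largest change that an element of $\eta\mathcal B$ can produce in a linear functional of the plant is $\eta$ posterior standard deviations. This is the meaning of a *margin of $\eta$ standard deviations*.

### B. The closed-loop specification

Capital letters $F,G,H$ denote the Laplace transforms of $f,g,h$. They are continuous on the compact set $\Omega=\{\operatorname{Re}z\ge0\}\cup\{\infty\}$ and vanish at infinity.

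Fix a proper real rational controller $C=ND^{-1}$, where $N,D$ are stable, proper and right coprime. The loop formed with $g$ is stable if and only if $D+GN$ is invertible on $\Omega$ [20]. In that case the sensitivity is $S=D(D+GN)^{-1}$, and $CS=N(D+GN)^{-1}$.

Let $W_1,W_2$ be stable proper real rational weights, possibly zero. We call $g$ *safe* if the loop is stable and

$$
|W_1S\,u|+|W_2CS\,u|<|u|\qquad\text{for all }u\ne0 \tag{1}
$$

at every point of the boundary $\partial\Omega$. The left-hand side is subharmonic, so (1) then holds throughout $\Omega$. Hence $g$ is unsafe exactly when

$$
|(D+GN)(z)v|\le|W_1D(z)v|+|W_2N(z)v| \tag{2}
$$

for some $z\in\Omega$ and some unit vector $v\in\mathbb C^p$. Let $\mathcal F$ be the set of unsafe plants.

*Definition 1:* A closed set $\mathcal F\subset X$ has *type $k$* if it is a union of sets $\{g:L_tg=c_t\}$, $t\in T$, where each $L_t:X\to\mathbb R^k$ is linear and continuous. The index set $T$ is arbitrary.

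The set of unsafe plants has type $2p$. Indeed, it is the union of the sets $\{g:(D+GN)(z)v=c\}$ over all triples $(z,v,c)$ with $|c|$ at most the right-hand side of (2). Each of these sets is given by $2p$ real affine equations. The union is closed, because the triples form a compact set and $G(z)$ is jointly continuous in $(g,z)$.

### C. Three measures of risk

*Definition 2:* The *Bayesian risk with margin* $\eta\ge0$ is

$$
\varepsilon_\eta=\Pi(\mathcal F+\eta\mathcal B).
$$

The *set-membership risk* is

$$
\varepsilon_{\rm sm}=\inf\{1-\Pi(\mathcal C):\ \mathcal C\text{ compact and convex},\ \mathcal C\cap\mathcal F=\emptyset\}.
$$

The *risk under further information* is

$$
\varepsilon_*=\sup_{\mathcal G}\ \mathrm P\big(\mathrm E[f\mid\mathcal G]\in\mathcal F\big),
$$

where $\mathcal G$ ranges over the $\sigma$-fields of all extensions of the probability space.

Thus $\varepsilon_0$ is the plain probability of failure. The number $\varepsilon_*$ is the largest probability that the Bayes estimate becomes unsafe after additional information of any kind.

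The margin can be checked on a Bode diagram. Let $\sigma(\omega)^2=\mathrm E\|F(i\omega)-\hat F(i\omega)\|^2$, with the Frobenius norm.

*Proposition 3:* Suppose that the loop formed with $g$ is stable and that, on $\partial\Omega$,

$$
|W_1S\,u|+|W_2CS\,u|+\eta\,\sigma(\omega)\,|CS\,u|<|u|\qquad\text{for all }u\neq0. \tag{3}
$$

Then $g\notin\mathcal F+\eta\mathcal B$. In particular, if these conditions hold with posterior probability $1-\varepsilon$, then $\varepsilon_\eta\le\varepsilon$.

*Proof:* Let $h\in\eta\mathcal B$. Applying (F1) to the real and imaginary parts of each entry gives $\|H(i\omega)\|\le\eta\sigma(\omega)$. Put $u=(D+GN)v$ in (3). For $0\le\lambda\le1$ and $v\ne0$ we obtain

$$
|(D+(G+\lambda H)N)v|>|W_1Dv|+|W_2Nv|\qquad\text{on }\partial\Omega .
$$

By the argument principle, the number of zeros of $\det(D+(G+\lambda H)N)$ in $\Omega$ does not depend on $\lambda$, so it is zero. Hence $g+h$ is safe. Since $\mathcal B$ is symmetric, the claim follows. ∎

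## III. A SEPARATION PROPERTY OF GAUSSIAN MEASURES

Let $v_k$ be the volume of the unit ball of $\mathbb R^k$. For $\eta>0$, define $\kappa_k(\eta)$ by

$$
\frac1{\kappa_k(\eta)}=\max\left\{1-\frac k{\eta^2},\ \ v_k\eta^k\Big[2\pi e\Big(1+\frac{\eta^2}{k+2}\Big)\Big]^{-k/2}\right\}. \tag{4}
$$

In particular,

$$
\kappa_2(\eta)\le e\Big(\frac12+\frac2{\eta^2}\Big),\qquad \kappa_2(1)<6.8,\qquad\kappa_{2p}(2\sqrt p)\le2 . \tag{5}
$$

We begin with a small-ball estimate.

*Proposition 4:* Let $Z$ be a random vector of dimension at most $k$, with a log-concave density, zero mean and covariance $\preceq I$. Then $\mathrm P(|Z|\le\eta)\ge1/\kappa_k(\eta)$.

*Proof:* Appending independent standard normal coordinates can only increase $|Z|$, so we may assume that the dimension is $k$. The first bound in (4) is Markov's inequality for $|Z|^2$.

For the second, let $U$ be independent of $Z$ and uniform on the ball of radius $\eta$. The sum $Z+U$ has zero mean and covariance $\preceq(1+\eta^2/(k+2))I$. Its density

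$$
\varphi(x)=\frac{\mathrm P(|Z-x|\le\eta)}{v_k\eta^k}
$$

is log-concave by (F3). Jensen's inequality and the maximum entropy property of the normal law give

$$
\log\varphi(0)\ge\mathrm E\log\varphi(Z+U)\ge-\frac k2\log\Big[2\pi e\Big(1+\frac{\eta^2}{k+2}\Big)\Big].
$$

This is the second bound. ∎

The next result is the core of the paper. It says that the indicator of $\mathcal F$ has a convex majorant with small expectation.

*Proposition 5:* Let $\Pi$ be a Gaussian measure on a separable Banach space, and let $\mathcal F$ have type $k$. There is a function $\psi:\mathcal X\to[0,\infty]$, the supremum of countably many continuous affine functions, such that $\psi\ge1$ on $\mathcal F\cap\mathcal X$ and

$$
\mathrm E\,\psi(f)=\varepsilon_*\le\kappa_k(\eta)\,\varepsilon_\eta\qquad\text{for every }\eta>0. \tag{6}
$$

*Proof:* We proceed in five steps.

*Step 1: normalization.* Discard the indices $t$ for which $\{L_tg=c_t\}$ does not meet $\mathcal X$. If none remains, take $\psi=0$. Otherwise, let $\Sigma_t$ be the covariance of $L_tf$. By (F1), $L_tg-c_t$ lies in the range of $\Sigma_t$ for all $g\in\mathcal X$. If some $\Sigma_t$ vanishes, then $\mathcal X\subset\mathcal F$ and $\psi=1$ works. We therefore assume that no $\Sigma_t$ vanishes.

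Let $\zeta_t(g)$ be the coordinate vector of $\Sigma_t^{-1/2}(L_tg-c_t)$ in an orthonormal basis of the range of $\Sigma_t$, the inverse being taken on that range. Then $\zeta_t$ is continuous and affine on $\mathcal X$, and has at most $k$ components. The vector $\zeta_t(f)$ is Gaussian, with identity covariance and some mean $\mu_t$. Moreover, $\mathcal F\cap\mathcal X$ is the union of the sets $\{\zeta_t=0\}$.

By (F1), the linear part of $\zeta_t$, restricted to $\mathcal H$, has an isometric adjoint. Thus a correction in $\mathcal H$ of norm $|\zeta_t(g)|$ brings $\zeta_t$ to zero, and

$$
|\zeta_t(g)|\le\eta\quad\Longrightarrow\quad g\in\mathcal F+\eta\mathcal B. \tag{7}
$$

*Step 2: a finite convex program.* Given vectors $w_t$, put

$$
\ell_t(g)=1+\langle w_t,\zeta_t(g)\rangle,\qquad \ell_0=0,
$$

where $0$ is an additional index. For a finite set $A\subset T$, let

$$
J_A(w)=\mathrm E\max_{t\in A\cup\{0\}}\ell_t(f).
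$$

This function is convex and continuous. It is also coercive in $(w_t)_{t\in A}$. Indeed, with $\xi_1$ standard normal,

$$
J_A(w)\ge\mathrm E[\ell_t(f)]_+\ge|w_t|\ \mathrm E\big[\xi_1-|\mu_t|\big]_+ ,\qquad t\in A. \tag{8}
$$

For $\delta>0$, consider the smoothed function

$$
J_A^\delta(w)=\delta\,\mathrm E\log\sum_{t\in A\cup\{0\}}e^{\ell_t(f)/\delta}\ \ge\ J_A(w).
$$

It has a minimizer, which we fix. Define the weights

$$
p_t(g)=\frac{e^{\ell_t(g)/\delta}}{\sum_{s\in A\cup\{0\}}e^{\ell_s(g)/\delta}} .
$$

Differentiation under the expectation is allowed, since $p_t\le1$ and $\zeta_t(f)$ is integrable. At the minimizer it gives

$$
\mathrm E\big[p_t(f)\,\zeta_t(f)\big]=0,\qquad t\in A. \tag{9}
$$

Introduce a random label $\tau\in A\cup\{0\}$ with $\mathrm P(\tau=t\mid f)=p_t(f)$. Then (9) reads

$$
\mathrm E[\zeta_t(f)\mid\tau=t]=0,\qquad t\in A. \tag{10}
$$

We now use the identity

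$$
\delta\log\sum_te^{\ell_t/\delta}=\sum_tp_t\ell_t-\delta\sum_tp_t\log p_t .
$$

By (9), $\mathrm E[p_t\ell_t]=\mathrm P(\tau=t)$ for $t\in A$. Therefore

$$
\min J_A\le\mathrm P(\tau\ne0)+\delta\log(|A|+1). \tag{11}
$$

*Step 3: two bounds on $\mathrm P(\tau\neq0)$.* Let $Y=\mathrm E[f\mid\tau]$, which takes values in $\mathcal X$. By (10), $\zeta_t(Y)=0$ on the event $\{\tau=t\}$ for $t\in A$. Hence $Y\in\mathcal F$ whenever $\tau\ne0$, and

$$
\mathrm P(\tau\ne0)\le\varepsilon_* . \tag{12}
$$

For the second bound, represent the jointly Gaussian vectors $\zeta_t(f)$, $t\in A$, as $\mu_t+M_t\xi$. Here $\xi$ is a finite-dimensional standard normal vector and $M_tM_t^\top=I$.

The weight $p_t$ is a function of $\xi$. Its logarithm is an affine function minus a log-sum-exp of affine functions, so it is smooth and concave. Conditionally on $\tau=t$, the density of $\xi$ is proportional to $p_t\,e^{-|\xi|^2/2}$. By (F3), the conditional law of $\zeta_t(f)$ has a log-concave density and covariance $\preceq I$. By (10), its mean is zero. Proposition 4 then gives

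$$
\mathrm P\big(|\zeta_t(f)|\le\eta\mid\tau=t\big)\ge1/\kappa_k(\eta),\qquad t\in A.
$$

The events $\{\tau=t\}$ are disjoint. Summing over $t\in A$ and using (7), we obtain

$$
\mathrm P(\tau\ne0)\le\kappa_k(\eta)\,\varepsilon_\eta . \tag{13}
$$

Let $\delta\to0$ in (11), and set $V=\sup_A\min J_A$. Then (12) and (13) yield

$$
V\le\varepsilon_*,\qquad V\le\kappa_k(\eta)\,\varepsilon_\eta . \tag{14}
$$

*Step 4: all the indices at once.* The set $K_t=\{w_t:\mathrm E[\ell_t(f)]_+\le1\}$ contains $0$, and it is compact by (8). For each finite $A$, consider

$$
\Big\{w\in\prod_{t\in T}K_t:\ J_A(w)\le V\Big\}.
$$

This set is closed. It is nonempty, because $V\le1$ and so it contains a minimizer of $J_A$ extended by zeros. It also decreases as $A$ grows. By Tychonoff's theorem, some $w$ belongs to all these sets. With this $w$, define

$$
\psi(g)=\sup_{t\in T\cup\{0\}}\ell_t(g).
$$

If $g\in\mathcal F\cap\mathcal X$, then $\zeta_t(g)=0$ for some $t$, and so $\psi(g)\ge1$.

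The set $\{(g,a):a<\psi(g)\}$ is the union of the open sets $\{(g,a):a<\ell_t(g)\}$ in the separable metric space $\mathcal X\times\mathbb R$. Countably many of them suffice to cover it. Hence $\psi$ is the supremum of countably many $\ell_t$, and monotone convergence gives $\mathrm E\psi(f)\le V$.

*Step 5: equality.* Since $\psi$ is a countable supremum of continuous affine functions, for every $\mathcal G$ we have

$$
\psi(\mathrm E[f\mid\mathcal G])\le\mathrm E[\psi(f)\mid\mathcal G]. \tag{15}
$$

Markov's inequality gives $\varepsilon_*\le\mathrm E\psi(f)\le V$. Together with (14), this proves (6). ∎

No union bound over $T$ occurs in the proof. The label $\tau$ divides the probability among the failure modes, and optimality centers each share on its own failure set. This is why neither the number of relevant frequencies nor the dimension of $\Pi$ enters (6).

## IV. BAYESIAN VERSUS SET-MEMBERSHIP ROBUSTNESS

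From now on, $\mathcal F$ is the set of unsafe plants of Section II-B, and $\kappa=\kappa_{2p}(\eta)$.

### A. Comparison of the risks

We can now state the main result.

*Proposition 6:* For every Gaussian posterior on $X$, every controller and weights as in Section II-B, and every $\eta>0$,

$$
\boxed{\ \varepsilon_0\ \le\ \varepsilon_{\rm sm}\ \le\ \varepsilon_*\ \le\ \kappa\,\varepsilon_\eta\ } \tag{16}
$$

In particular, if $p=1$, $\varepsilon>0$ and $\varepsilon_1\le\varepsilon$, then there is a compact convex set of safe plants with posterior probability at least $1-7\varepsilon$. For any $p$, we have $\varepsilon_{\rm sm}\le2\,\varepsilon_{2\sqrt p}$.

*Proof:* The first inequality is immediate, and the last is Proposition 5.

For the middle one, fix $0<\delta<1$. The set $\{g\in\mathcal X:\psi(g)\le1-\delta\}$ is closed, convex and disjoint from $\mathcal F$. By Markov's inequality, its probability is at least $1-\varepsilon_*/(1-\delta)$. There is also a compact convex set of probability at least $1-\delta$, since $\Pi$ is tight and closed convex hulls of compact sets are compact. Intersect the two sets and let $\delta\to0$.

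The particular cases follow from (5). ∎

### B. Comparison of the tolerated uncertainty

A convex safe set yields a Bayesian guarantee with a margin once the posterior is slightly shrunk. The two approaches are therefore best compared through the amount of uncertainty that they tolerate.

For $\rho>0$, let $\Pi_\rho$ be the law of $\hat f+\rho(f-\hat f)$. Its Cameron–Martin unit ball is $\rho\mathcal B$. For a risk level $\varepsilon>0$, define

$$
\begin{aligned}
\rho_{\rm B}&=\sup\{\rho:\ \Pi_\rho(\mathcal F+\eta\rho\mathcal B)\le\varepsilon\},\\
\rho_{\rm sm}&=\sup\{\rho:\ \Pi_\rho(\mathcal C)\ge1-\varepsilon\text{ for some compact convex safe set }\mathcal C\},
\end{aligned}
$$

with $\sup\emptyset=0$. Write $r(a)=\Phi^{-1}(1-a)$.

*Proposition 7:* If $\kappa\varepsilon<1/2$, then

$$
\frac{r(\kappa\varepsilon)}{r(\varepsilon)}\ \rho_{\rm B}\ \le\ \rho_{\rm sm}\ \le\ \Big(1+\frac{\eta}{r(\varepsilon)}\Big)\rho_{\rm B}. \tag{17}
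$$

For fixed $p$ and $\eta$, both factors tend to one as $\varepsilon\to0$, uniformly over posteriors, controllers and weights.

*Proof:* Translate the origin to $\hat f$. We first show that, for a closed convex set $\mathcal C$ and $a>0$,

$$
\Pi_\rho(\mathcal C)\ge\Phi(a)\quad\Longrightarrow\quad a\rho\mathcal B\subset\mathcal C. \tag{18}
$$

Suppose that some $h\in a\rho\mathcal B$ lies outside $\mathcal C$. Then there are a continuous linear functional $L$ and a number $c$ such that $L\le c<Lh$ on $\mathcal C$. Let $s$ be the standard deviation of $L$ under $\Pi_\rho$. By (F1), $c<as$. If $s>0$, then $\Pi_\rho(\mathcal C)\le\Phi(c/s)<\Phi(a)$. If $s=0$, then $\Pi_\rho(\mathcal C)=0$. Both cases contradict the hypothesis, which proves (18).

Put $r=r(\varepsilon)$. For the upper bound, let $\mathcal C$ be compact, convex and safe, with $\Pi_\rho(\mathcal C)\ge1-\varepsilon$. Set $\lambda=r/(r+\eta)$, so that $(1-\lambda)r=\eta\lambda$. By (18) and convexity,

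$$
\lambda\mathcal C+\eta\lambda\rho\mathcal B\subset\lambda\mathcal C+(1-\lambda)\mathcal C=\mathcal C .
$$

Thus $\lambda\mathcal C$ is disjoint from $\mathcal F+\eta\lambda\rho\mathcal B$. Since $\Pi_{\lambda\rho}(\lambda\mathcal C)\ge1-\varepsilon$, we conclude that $\rho_{\rm B}\ge\lambda\rho$.

For the lower bound, suppose that $\Pi_\rho(\mathcal F+\eta\rho\mathcal B)\le\varepsilon$, and take $0<a<r(\kappa\varepsilon)$. Then $a<r$, since $\kappa\ge1$. Proposition 6, applied to $\Pi_\rho$, gives a compact convex safe set with $\Pi_\rho(\mathcal C)\ge\Phi(a)$. By (18) and convexity,

$$
(r/a)\,\mathcal C=\mathcal C+(r/a-1)\,\mathcal C\ \supset\ \mathcal C+(r-a)\rho\mathcal B .
$$

By (F2), $\Pi_{a\rho/r}(\mathcal C)=\Pi_\rho((r/a)\mathcal C)\ge\Phi(r)=1-\varepsilon$. Hence $\rho_{\rm sm}\ge a\rho/r$. Finally, let $a\uparrow r(\kappa\varepsilon)$. ∎

For example, take one output, $\eta=1$ and $\varepsilon=10^{-6}$. Then $0.91\,\rho_{\rm B}\le\rho_{\rm sm}\le1.22\,\rho_{\rm B}$, whatever the kernel, the experiment and the controller.

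### C. Validity under further experiments

Since the safe plants need not form a convex set, a controller that works for the true plant could fail for a later estimate of it. The margin controls this possibility for all later estimates at once.

*Proposition 8:* Let $\mathcal G_1\subset\mathcal G_2\subset\cdots$ be any increasing sequence of $\sigma$-fields. With probability at least $1-\kappa\varepsilon_\eta$, the plant $f$ and all the estimates $\mathrm E[f\mid\mathcal G_j]$, $j\ge1$, are safe.

*Proof:* Let $j^*$ be the first index at which the estimate is unsafe, with $j^*=\infty$ if there is none. The event $\{j^*=j\}$ belongs to $\mathcal G_j$. By (15),

$$
\mathrm P(j^*=j)\le\mathrm E[\psi(f);\,j^*=j].
$$

Also $\mathrm P(j^*=\infty,\ f\in\mathcal F)\le\mathrm E[\psi(f);\,j^*=\infty]$. Add these inequalities and use (6). ∎

The $\sigma$-fields may be generated by adaptive or closed-loop experiments, and the additional measurements need not be linear or Gaussian.

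## V. A FREQUENCY-DOMAIN CRITERION

Let $p=m=1$. For stable proper real rational functions $a,b$, consider the test

$$
\operatorname{Re}\,(a+bG)>|W_1a|+|W_2b|\qquad\text{on }\partial\Omega. \tag{19}
$$

For fixed $g$, the pairs $(a,b)$ that pass it form a convex cone. For fixed $(a,b)$, the plants that pass it form an open convex set.

*Proposition 9:* For every controller $C$ as in Section II-B,

$$
\inf_{(a,b):\ b=Ca}\ \Pi\big(\text{(19) fails}\big)=\varepsilon_{\rm sm}. \tag{20}
$$

Consequently, this infimum lies between $\varepsilon_0$ and $e\,(1/2+2/\eta^2)\,\varepsilon_\eta$.

*Proof:* Write $\chi_g=D+NG$ and $R=|W_1D|+|W_2N|$. By coprimeness, the pairs with $b=Ca$ are exactly those of the form $(UD,UN)$, with $U$ stable, proper, real and rational.

Suppose that $g$ passes the test. The difference between the two sides of (19) is superharmonic, so it is positive throughout $\Omega$. Then $|U||\chi_g|>|U|R$ on $\Omega$, and $g$ is safe. The minimum of this difference over $\partial\Omega$ is a continuous concave function of $g$. Hence the closed convex hull of a compact set of passing plants is again a compact set of passing plants. By inner regularity of $\Pi$, the infimum in (20) is at least $\varepsilon_{\rm sm}$.

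For the reverse inequality we follow [6]. Let $\mathcal C$ be a nonempty compact convex safe set. Fix $g_0\in\mathcal C$ and put $\chi_0=\chi_{g_0}$, which has no zero in $\Omega$. For $z\in\partial\Omega$, the set

$$
E(z)=\{\chi_g(z)/\chi_0(z):\ g\in\mathcal C\}
$$

is compact and convex, contains $1$, and depends continuously on $z$. Let $e(z)$ be its point nearest to the origin. Then $e$ is continuous and $e(\bar z)=\overline{e(z)}$. Safety gives $|e|>R/|\chi_0|$, and the projection inequality gives

$$
\operatorname{Re}\big(\overline{e(z)}\,x\big)\ge|e(z)|^2,\qquad x\in E(z).
$$

Taking $x=1$ shows that $\operatorname{Re}e>0$. Thus $\theta=\arg e$, with values in $(-\pi/2,\pi/2)$, is a continuous odd function of frequency. Moreover,

$$
\operatorname{Re}\big(\exp(-i\theta)\,\chi_g/\chi_0\big)>R/|\chi_0| \tag{21}
$$

on the compact set $\partial\Omega\times\mathcal C$.

The map $z\mapsto(1-z)/(1+z)$ sends $\partial\Omega$ onto the unit circle. There, an odd continuous function is a uniform limit of sine polynomials. Hence there is a real polynomial $\phi$ in $(1-z)/(1+z)$ such that (21) remains true with $\operatorname{Im}\phi$ in place of $\theta$. Set $U_0=\exp(-\phi)/\chi_0$. Multiplying by $\exp(-\operatorname{Re}\phi)$, we obtain

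$$
\operatorname{Re}(U_0\chi_g)>|U_0|\,R\qquad\text{on }\partial\Omega\times\mathcal C .
$$

The function $U_0$ is continuous on $\Omega$, analytic in its interior, and real on the real axis. It is therefore a uniform limit of stable proper real rational functions $U$. For a close enough $U$, every plant in $\mathcal C$ passes (19) with $(a,b)=(UD,UN)$. This proves (20). The last claim follows from (16) and (5). ∎

This has a consequence for design. Suppose that some controller, of any order, has $\varepsilon_1\le\varepsilon$ with $\varepsilon>0$. Then some pair $(a,b)$ passes (19) with posterior probability at least $1-7\varepsilon$.

In the other direction, take any pair that passes (19) for some plant. Then $a+bG$ has no zero in $\Omega$, so $a(\infty)\neq0$ and $a,b$ are coprime. The pair thus defines a proper controller $b/a$, for which all passing plants are safe.

Up to the margin and the factor 7, Bayesian design is therefore a chance-constrained problem whose constraint is convex in the design variables for every realization. This is the class treated by convex approximation [13] and by the scenario approach [21]. For instance, impose (19) on $n$ independent draws from the posterior. Under the supposition above, the resulting convex problem is feasible with probability at least $1-7n\varepsilon$.

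We do not claim that the chance constraint itself is convex, and we give no bound on the order of $(a,b)$.

## VI. EXAMPLES

In the first two examples $C=1$ and $W_1=W_2=0$, so that safe means stable.

### A. The margin cannot be dropped

Let

$$
1+F(z)=\frac{z^3+(1+\xi)z^2+(1+\xi)z+1+2\xi}{(z+1)^3},
$$

where $\xi$ is normal with mean $\nu>0$ and standard deviation $\nu$. By the Routh–Hurwitz criterion, the loop is stable exactly when $\xi>-1/2$ and $\xi^2>0$. In particular, it is stable at the posterior mean.

A convex safe set cannot contain values of $\xi$ of both signs. Hence $\varepsilon_{\rm sm}=\Phi(-1)>0.15$ for every $\nu$. On the other hand, as $\nu\to0$,

$$
\varepsilon_0\to0,\qquad\varepsilon_\eta\to\Phi(\eta-1)-\Phi(-\eta-1)<\eta .
$$

Thus no inequality $\varepsilon_{\rm sm}\le\kappa\,\varepsilon_0$ can hold. Any constant valid in (16) must be at least $0.15/\eta$.

### B. Ellipsoids are not enough

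For $d\ge2$, let

$$
F(z)=\sum_{j=1}^d\xi_jG_j(z),\qquad G_j(z)=\frac{-2\gamma z}{z^2+2\gamma z+j^2},\qquad\gamma=\frac1{4d}.
$$

The $\xi_j$ are independent and normal, with mean zero and standard deviation $\nu=1/(8\sqrt{\log d})\le1/4$.

For $\omega\ge0$ we have $|G_j(i\omega)|\le1$, and $|G_j(i\omega)|\le4\gamma$ whenever $|\omega-j|\ge1/2$. Hence $\sum_j|G_j|\le2$ on the imaginary axis. By the small gain theorem, the cube $\max_j|\xi_j|<1/2$ is safe. Elements of $\mathcal B$ change each $\xi_j$ by at most $\nu$, so

$$
\varepsilon_1\le\mathrm P\big(\max_j|\xi_j|\ge1/4\big)\le2d\,e^{-1/(32\nu^2)}=2/d .
$$

Now let $\{\xi^\top Q\xi\le1\}$, with $Q\succeq0$, be a safe ellipsoid centered at the estimate. Since $G_j(ij)=-1$, it contains no coordinate unit vector. Thus $\operatorname{tr}Q>d$, and

$$
\mathrm P(\xi^\top Q\xi\le1)\le e^{1/2}\det(I+\nu^2Q)^{-1/2}\le e^{1/2}\Big(1+\frac d{64\log d}\Big)^{-1/2}.
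$$

As $d\to\infty$, the Bayesian risk tends to zero, while so does the probability of every safe centered ellipsoid. The conservatism of such ellipsoids is therefore due to their shape.

### C. Dependence on the type

Let $\Pi$ be the standard normal law on $\mathbb R^k$, and let $\mathcal F=\{0\}$, a set of type $k$. Then $\varepsilon_*\ge\varepsilon_{\rm sm}=1/2$, whereas $\varepsilon_\eta$ is the probability of a ball of radius $\eta$.

This probability is of order $\eta^k$ as $\eta\to0$. It also tends to zero as $k\to\infty$ if $\eta=c\sqrt k$ with $c<1$. Hence neither the exponent $k$ nor the threshold $\sqrt k$ in (4) can be improved for general sets of type $k$. We do not claim that they are optimal for the particular sets (2).

## VII. CONCLUSIONS

We have compared the Bayesian and set-membership descriptions of model error at the point where they are used, namely in certifying a controller. For a Gaussian posterior, a guarantee in probability with a margin implies a worst-case guarantee on a convex set. The risk grows by a factor that depends only on the margin and on the number of outputs. At small risk levels, the two approaches tolerate asymptotically the same amount of uncertainty. For scalar loops, the certificate can always be taken to be a frequency-domain inequality that is convex in the controller factors.

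The convex set depends on the controller, and the joint search for both has not been shown to be tractable. Posteriors obtained by averaging over the hyper-parameters are in general not Gaussian and are not covered.
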